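# Dynamic Learning When Traffic Cannot Be Counted: Three Regret Exponents for the Sequential Multinomial Logit Bandit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many sellers record their orders but not the customers who leave without buying. We study the sequential multinomial logit (SMNL) bandit under this feedback, with unknown traffic that may respond to the products on display. With one tier, linear regret is unavoidable. We show that tiers make learning possible, and we determine the minimax regret for every number of tiers. Over a horizon $T$, and up to one logarithmic factor, it has order $T^{4/7}$ with two tiers and $T^{7/13}$ with three or more. The upper bounds allow products to be launched at arbitrary times. They rest on a description of the pairs of near-optimal offerings that sales data have difficulty comparing.

## 1 Introduction

A company that promotes its catalog in a sequence of emails, or on several pages of a third-party marketplace, knows which orders came in. It often does not know how many people looked. Sales volume is a poor substitute, because the display itself can attract or deter visitors. What remains reliable is the *mix* of sales.

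Under the multinomial logit (MNL) model, the mix is not enough. Multiplying all valuations by a common factor changes the best assortment but leaves every sales mix unchanged. Can presenting products in tiers remove this ambiguity, and at what cost?

We study this question in the SMNL model of Cao and Sun (2019), where a customer reaches a tier only after declining the earlier ones. For $K$ products they obtain regret $\tilde O(\sqrt{KT}+K)$. Their estimator counts purchases between consecutive no-purchases, so it needs the very observations that we remove. However, declining a tier leaves a trace in the mix: moving one product ahead of another changes their sales ratio by an amount that depends on the absolute valuations.

We make three contributions.

1. We characterize pairs of near-optimal offerings whose comparison depends on the scale of the valuations, although their sales say little about that scale. One such configuration exists only with exactly two tiers.
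2. We give an algorithm that reads only the ordered list of sales. Its regret is $O(T^{4/7}\log T)$ with two tiers and $O(T^{7/13}\log T)$ with three or more. For valuations bounded away from zero, a different tuning gives $O(\sqrt T\log T)$.
3. We prove lower bounds of order $T$, $T^{4/7}$ and $T^{7/13}$ for one, two and at least three tiers. Thus the second tier makes learning possible, the third makes it faster, and further tiers leave the exponent unchanged.

## 2 Literature review

The first related stream is tiered assortment optimization. Cao and Sun (2019) is the closest work. Liu et al. (2020) show that the offline problem with non-overlapping tiers is NP-hard, and that the union of the optimal tiers is profit-ordered. Feldman and Segev (2022) give approximation schemes. For one tier, Agrawal et al. (2019) and Chen et al. (2018) obtain regret of order $\sqrt T$, up to logarithms, when no-purchases are observed.

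The second stream is demand estimation with unobserved no-purchases. Talluri and van Ryzin (2004) estimate a constant arrival rate together with the choice model. With time-varying arrivals, Vulcano et al. (2012) and Abdallah and Vulcano (2021) fix the scale through market-share information. Xiong et al. (2026) use an auxiliary predictor. In a related direction, Cai et al. (2026) study an MNL bandit whose arrival rate is a parametric function of the seller's decision. We use neither outside information nor a model of arrivals.

The third stream is partial monitoring. Finite games have regret exponent $0$, $1/2$, $2/3$ or $1$ (Bartók et al., 2014), and Lattimore (2022) constructs infinite games with intermediate exponents. Here two intermediate exponents arise in a standard choice model. We borrow confidence-set widths from Russo and Van Roy (2013), a determinant argument from Awerbuch and Kleinberg (2008), and Le Cam's two-point method.

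## 3 Problem formulation

### 3.1 Customer's behavior

There are at most $K$ products. Product $i$ has a known profit $r_i\in(0,1]$ and an unknown valuation, or *weight*, $v_i\in(0,1]$. Write $V(A)=\sum_{i\in A}v_i$.

An *offering* $S=(S_1,\dots,S_W)$ consists of $W$ disjoint, possibly empty, tiers. Their union is its *support*. Every product is a candidate for every tier and is shown at most once, as in Example 1 of Cao and Sun (2019) and in Liu et al. (2020). Put
$$V_k=V(S_k),\qquad Q_k=\prod_{l\le k}(1+V_l)^{-1},\qquad Q_0=1.$$
A customer buys $i\in S_k$ with probability $p_i=v_iq_i$, where $q_i=Q_k$. Note that $(1+K)^{-W}\le Q_k\le1$ and
$$q_i+\sum_{j\in S_1\cup\dots\cup S_k}p_j=1\qquad(i\in S_k).\tag{3.1}$$

Let $P(S)=\sum_ip_i$ be the purchase probability and $\pi_i(S)=p_i/P(S)$ the sales mix. The expected profit is $R(S)=\sum_ir_ip_i$. Its maximum over offerings is $R^*$, and the *gap* of $S$ is $\Delta(S)=R^*-R(S)$. A superscript $w$ indicates that $v$ is replaced by another vector $w$.

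### 3.2 Seller's problem

Products are launched at fixed times unknown to the seller. In period $t\le T$ she chooses an offering $S^t$ of launched products. A customer then arrives with an unobserved probability $\lambda_t$, which may depend on the past and on $S^t$. The seller sees which product is sold, if any. She cannot distinguish a no-purchase from the absence of a customer. Her regret is
$$\mathrm{Reg}(T)=E\sum_{t=1}^T\lambda_t\,\Delta(S^t),$$
where each gap refers to the products launched so far.

A policy is *sales-driven* if it ignores calendar time and changes its offering only after a sale or a launch. Our algorithm is of this kind. Our lower bounds hold for all policies, and for sales-driven policies they hold even when $\lambda_t\equiv1$. They do not cover a seller who uses calendar time and knows that her display cannot affect traffic.

The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants depending only on $K$ and $W$.

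## 4 Characteristics of near-optimal tiered offerings

We start with an example of what a second tier reveals.

**Example 1.** Let $r=(1,1/4)$, and let $v$ be either $(1,1)$ or $(0.1,0.1)$. With one tier, the best assortment is $\{1\}$ in the first case and $\{1,2\}$ in the second. Yet every assortment has the same sales mix in both cases. Under $(\{2\},\{1\})$, the ratio $\pi_2/\pi_1=(1+v_1)v_2/v_1$ equals $2$ in the first case and $1.1$ in the second.

Such experiments lose profit, so we need to know when the seller can do without them. The catalog is fixed throughout this section.

### 4.1 Local changes

Let $\theta_k$ be the expected profit from a customer who reaches tier $k$. Then $\theta_1=R(S)$, $\theta_{W+1}=0$ and $\theta_k\le R^*$. Put
$$\alpha_k=\theta_k-\theta_{k+1}=\sum_{i\in S_k}v_i(r_i-\theta_k)\le V_k .$$

**Lemma 4.1.**

(a) Adding $j$ to tier $k$ (upper signs), or removing it (lower signs), changes $R$ by
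$$\pm\, Q_{k-1}v_j(r_j-\theta_k)/(1+V_k\pm v_j).$$
Emptying tier $k$ changes $R$ by $-Q_{k-1}\alpha_k$. In particular, $\alpha_k\ge-O(\Delta(S))$.

(b) Merging tiers $k$ and $k+1$ loses
$$\Lambda_k=Q_{k-1}\alpha_kV_{k+1}/(1+V_k+V_{k+1}).$$
It frees a last tier, which is reached with probability at least $Q_W$.

(c) $|R^w(S)-R(S)|\le\|w-v\|_1$, with zero weights allowed.

(d) If $\rho$ is the best one-tier profit from a set $J$, then any offering of products in $J$ earns at most $(2-(1+K)^{-W})\rho$.

*Proof.* Parts (a) and (b) follow from $(1+V_k)\theta_k=\sum_{i\in S_k}r_iv_i+\theta_{k+1}$, since a change in $\theta_k$ enters $R$ with coefficient $Q_{k-1}$. The same recursion gives $\partial R/\partial v_i=q_i(r_i-\theta_k)$ for $i\in S_k$, which proves (c).

Part (d) is the usual prophet-inequality estimate. Optimality of $\rho$ gives $\sum_Jv_i(r_i-\rho)^+\le\rho$, and $R(S)\le\rho P(S)+\sum_Jv_i(r_i-\rho)^+$. ∎

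Let $S^w$ be an optimal offering for $w$ with largest support, with remaining ties broken by a fixed rule. By (a), every product it omits has lower profit than every product it shows. Hence the supports of the offerings $S^w$ are nonempty and nested, as in Liu et al. (2020).

### 4.2 Comparing two offerings

Let $S$ and $S'$ have gaps at most $\epsilon$ and supports $\emptyset\ne U\subseteq U'$. Primed quantities refer to $S'$. Let $J=U'\setminus U$, and let $h$ be a heaviest product in $U$. Define
$$z_i=\log\frac{q_i}{q_i'}\ \ (i\in U),\qquad d=|z_h|,\qquad s=R(S)\,d,\qquad\chi=\max_{i\in U}\sqrt{v_i}\,|z_i-z_h|.$$
Section 6 shows that the *stake* $s$ measures how much the comparison depends on the unknown scale. The *contrast* $\chi$ measures how much the two sales mixes reveal about it. Note that $R(S)\le\min\{1,V(U)\}$ and $d\le V(U')$.

We record two tools. First, suppose that the relative position of $i,g\in U$ (earlier, same tier, or later) differs between $S$ and $S'$. In an offering that separates them, let $x$ be the total weight of the tiers after the earlier product, up to and including the tier of the later one. Then $|z_i-z_g|\ge\log(1+x)$, so
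$$\min\{v_i,v_g\}\,x^2\lesssim\chi^2.\tag{4.1}$$

Second, let $j\in J\cap S_b'$. Adding $j$ to $S_W$ and removing it from $S'$ give
$$v_j(r_j-\theta_W)\lesssim\epsilon,\qquad v_j(\theta_b'-r_j)\lesssim\epsilon.\tag{4.2}$$
For $a\le b$, write $S'_{[a,b)}=S_a'\cup\dots\cup S_{b-1}'$. For every $y$,
$$Q'_{a-1}(\theta_a'-y)=\sum_{i\in S'_{[a,b)}}p_i'(r_i-y)+Q_{b-1}'(\theta_b'-y).$$
Take $y=\theta_W$, and then $y=R^*$ with $a=1$. Applying (4.2) to all products in $J$ yields
$$\theta_a'-\theta_W\le\sum_{i\in U\cap S'_{[a,b)}}v_i(r_i-\theta_W)^++O(\epsilon/v_j),\tag{4.3}$$
$$R^*-r_j\lesssim V(U\cap S'_{[1,b)})+\epsilon/v_j.\tag{4.4}$$

**Proposition 4.2.** Let $W\ge2$, $0<\sqrt\epsilon\le\tau\le1$ and $v_{\min}=\min_iv_i$. Then
$$s\lesssim\frac{\chi}{\sqrt{\max\{\tau,v_{\min}\}}}+\tau V(U').$$

*Proof.* Denote the first term on the right by $D$, and let $G=\{i\in U:v_i\ge\tau\}$. If $G$ is empty, then $R(S)\lesssim\tau$ and the claim follows. Otherwise $h\in G$, and $|z_i-z_h|\le D$ on $G$.

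Let $k$ and $k'$ be the first tiers of $S$ and $S'$ that meet $G$. Put $A=G\cap S_k$ and $A'=G\cap S'_{k'}$. Since $Q_k=\max_Gq_i$ and $Q'_{k'}=\max_Gq_i'$, we have
$$|\log(Q_k/Q'_{k'})-z_h|\le D.$$
Applying (4.1) to a product of $A\setminus A'$ and a product of $A'$ shows that the former has weight $O(D)$. The same holds for $A'\setminus A$.

Let $J_0$ consist of the products of $J$ that have weight at least $\tau$ and lie in the first $k'$ tiers of $S'$. Then
$$-\log Q_k=\log(1+V(A))+O(\tau),\qquad-\log Q'_{k'}=\log(1+V(A'))+O(\tau+V(J_0)).$$
Therefore $d\lesssim D+\tau+V(J_0)$.

It remains to show that $R^*v_j\lesssim\tau V(U')$ for $j\in J_0$. By (4.4), $R^*-r_j\lesssim\tau$. Then (4.2) gives $R^*-\theta_W\lesssim\tau$, and hence $\alpha_1\lesssim\tau$. Merge the first two tiers of $S$ and show $j$ alone in the freed tier. This gains at most $\epsilon$, so $r_jv_j\lesssim\tau V(U)+\tau^2$. Since $\tau\le v_j\le V(U')$, the claim follows. ∎

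With a third tier, a stronger bound holds unless a cheap experiment is available.

**Proposition 4.3.** Let $W\ge3$ and $\epsilon=\xi^6$, where $0<\xi\le1$. At least one of the following holds.

1. $s\lesssim\chi/\sqrt\xi+\xi^{5/2}V(U')$.
2. $h\notin S_1$, and some $j\in J$ satisfies $d\lesssim v_j\lesssim\xi^2v_h$ and $R^*-r_j\lesssim\xi$.

*Proof.* It suffices to take a sequence of instances along which
$$s\gg\chi/\sqrt\xi+\xi^{5/2}V(U')$$
and to prove the second alternative, with fixed constants, along a subsequence. Here $x\ll y$ means $x/y\to0$. We pass to subsequences so that all combinatorial data are fixed and every ratio considered converges in $[0,\infty]$.

Write $\theta=R(S)$, so that $s=\theta d$. The assumption implies
$$\xi\to0,\qquad d\gg\xi^{5/2},\qquad s\gg\xi^5\gg\epsilon,\qquad\chi^2\ll\xi s^2,\qquad V(U')\epsilon/d\ll s.$$
Call a product *negligible* if its weight is $o(s)$.

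*Step 1: every tier of $S$ is valuable.* We have $\sum_U|p_i'-e^{-z_h}p_i|\lesssim\chi\ll s$ and $|R(S)-R(S')|\le\epsilon$. Hence
$$\sum_{j\in J}r_jp_j'=(1-e^{-z_h})\theta+o(s).$$
It follows that $z_h=d$ and $\sum_Jr_jv_j\asymp s$. The best one-tier profit $\rho$ from $J$ therefore satisfies $\rho\asymp s$. Merging two tiers of $S$ and using the freed tier for $J$ gives
$$\Lambda_l\ge Q_W\rho-\epsilon,\qquad V_lV_{l+1}\ge\alpha_lV_{l+1}\gtrsim s\qquad(l<W).\tag{4.5}$$
In particular, $\theta_1>\dots>\theta_W$.

Call tier $k$ of $S$ *solid* if $V_k\gtrsim\xi\theta+\sqrt s$. The tier of $h$ is solid, because $v_h\gtrsim\theta$ and $v_h^2\gtrsim V_1V_2$.

Given a solid tier $k$, let $g$ be its heaviest product and $k'$ the tier of $g$ in $S'$. Applying (4.1) with $x\ge v_g$ gives the following fact.

(∗) A product of $U$ that strictly precedes $g$ in exactly one of $S$ and $S'$ is negligible.

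Let $E$ and $E'$ be the sets of products shown no later than $g$ in the two offerings. Since $|z_g-d|\le\chi/\sqrt{v_g}\ll d$, identity (3.1) for $S$ gives $q_g'+\sum_Ep_i'=e^{-d}+o(d)$. Identity (3.1) for $S'$ then yields
$$\sum_{E'\setminus E}p_i'-\sum_{E\setminus E'}p_i'\asymp d.\tag{4.6}$$
So some $j\in E'\setminus E$ has $v_j\gtrsim d$. Call the solid tier *absorbing* if such a $j$ can be chosen in $U$.

*Step 2: an absorbing tier is merged with its successor in $S'$.* Let $k$ be absorbing, with $j\in U$ as above. Then $k<W$, and (4.1) applies to $j$ and $g$ with $x\ge\max\{V_{k+1},v_j\}\gtrsim d$. If $v_g\le v_j$, it would give $x\ll d$. Hence $v_j<v_g$ and $x^2\ll\xi\theta^2d$. It follows that
$$d\ll\xi\theta^2,\qquad\theta\gg\xi^{3/4}.\tag{4.7}$$
Put $\gamma=\sqrt{d/\xi}$, so that $\gamma\gg\xi^{3/4}+\sqrt d$ and $x\ll\gamma$. By (4.5), $v_g\gtrsim\alpha_k\gg\gamma$. If $k+2\le W$, then (4.5) also gives $V_{k+2}\gg\gamma$, so tier $k+2$ is solid.

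By (4.1), a product of $U$ whose position relative to $g$ changes has weight $O(\chi^{2/3})=o(\gamma)$. The profit earned after the tier of $g$ is $q_g\theta_{k+1}$ in $S$ and $q_g'\theta'_{k'+1}$ in $S'$. Comparing these sums term by term, using Step 1, gives $\theta'_{k'+1}=\theta_{k+1}+o(\gamma)$.

Deleting the products of $J$ from $S'_{k'}$ would turn $\theta'_{k'}$ into $\theta_k+o(\gamma)$, and it gains at most $\epsilon$. Thus $\theta'_{k'}\ge\theta_k-o(\gamma)$. Consequently,
$$\alpha'_{k'}\gtrsim\alpha_k,\qquad\theta_b'-\theta_W\gtrsim\alpha_k\quad(b\le k').$$
By (4.2), products in $J\cap E'$ have weight $O(\epsilon/\gamma)$ and are negligible. Since $\sum_Jr_iv_i\asymp s$, we must have $k'<W$.

By (∗), $j$ lies in $S'_{k'}$. Moving it to another tier $b$ gains at most $\epsilon\ll v_j^2$. Lemma 4.1(a) therefore gives
$$Q_b'(r_j-\theta_b')\le Q'_{k'}(r_j-\theta'_{k'})+O(v_j).\tag{4.8}$$
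For $b=k'+1$ this implies $V'_{k'+1}(r_j-\theta'_{k'})\gtrsim\alpha_k$. In particular, $V'_{k'+1}\gg\gamma$ and $r_j-\theta'_{k'}\gtrsim\alpha_k$.

Now consider a product $i$ that either lies in $S_k\cup S_{k+1}$ but not in $E'$, or lies beyond tier $k+1$ of $S$ and in $E'$. In both cases $|z_i-z_g|\gg\gamma$, so $v_i\lesssim\chi^2/\gamma^2\ll s$. We conclude that, up to negligible products,
$$S'_{k'}=S_k\cup S_{k+1},\quad\text{and the same products precede }g\text{ in both offerings.}\tag{4.9}$$
By (4.6), $V_{k+1}\asymp v_j\asymp d$. Then (4.5) gives $\alpha_k\gtrsim\theta$.

If $k'>1$, take $b=k'-1$ in (4.8) to obtain
$$\theta^2\lesssim V'_{k'}(r_j-\theta'_{k'})\lesssim V'_{k'-1}+d.$$
By (4.7), $\theta^2\gg d+\xi\theta+\sqrt s$. So if $k'>1$, then (4.9) shows that some tier of $S$ before $k$ is solid.

*Step 3: the first solid tier is not absorbing.* Suppose that it is. Step 2 forces $k'=1$. Since $V_1\gtrsim s$, (4.9) then forces $k=1$.

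Assume inductively that tiers $1,3,\dots,2n-1$ are absorbing, and that the tiers of $S'$ before some tier $a$ are
$$S_1\cup S_2,\ \dots,\ S_{2n-1}\cup S_{2n},$$
up to negligible products and empty tiers. Perform these merges in $S$ from the top down. Each multiplies the later reach probabilities by $1+O(d)$ and leaves the later continuation values unchanged. Since $R(S')=R(S)+o(s)$, we get
$$Q_{2n}(\theta_a'-\theta_{2n+1})=(1+o(1))\sum_{l=1}^n\Lambda_{2l-1}\gtrsim s.\tag{4.10}$$

If $2n<W$, then tier $2n+1$ is solid. Suppose it is not absorbing. Then some $j\in J$ with $v_j\gtrsim d$ appears in $S'$ no earlier than tier $a$ and no later than the heaviest product of $S_{2n+1}$. By (∗) and the induction hypothesis, the products of $U$ in the sum in (4.3) are negligible. Hence $\theta_a'-\theta_W\le o(s)+O(\epsilon/d)$. This is $o(s)$, because $sd=\theta d^2\gg\xi^{23/4}$, and it contradicts (4.10). So tier $2n+1$ is absorbing, and (4.9) extends the induction.

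The induction ends with $W=2n$, and $n\ge2$ because $W\ge3$. Now (4.5) and (4.10) give $\theta_a'\ge(2-o(1))\rho$. But from tier $a$ on, $S'$ contains only products of $J$ and negligible products. This contradicts Lemma 4.1(d).

*Step 4: the second alternative.* Let $k$ be the first solid tier, and put $\beta=V_1+\dots+V_{k-1}\ll\xi\theta+\sqrt s$. By Step 3, some $j\in J\cap E'$ has $v_j\gtrsim d$. From (4.3) and (∗),
$$\theta_1-\theta_W\le\sum_{i\in S_1\cup\dots\cup S_{k-1}}v_i(r_i-\theta_W)^++e\le\beta+e,$$
where $e=o(s)+O(\epsilon/d)$ satisfies $V(U)e\ll s$. There are three cases.

- If $k=1$, then $\alpha_1V_2\ll s$, which contradicts (4.5).
- If $k=2$, Lemma 4.1(a) gives $\sum_{S_1}v_i(r_i-\theta_1)^+\le\alpha_1+O(\epsilon)$. The sum in the display is then at most $\alpha_1+\beta(\theta_1-\theta_W)+O(\epsilon)$. Hence $\alpha_2\le\theta_2-\theta_W\lesssim\beta^2+e+\epsilon$, and (4.5) gives $s\lesssim\beta^2$.
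- If $k\ge3$, then $s\lesssim V_1V_2\le\beta^2$.

Thus $k\ge2$, which gives $h\notin S_1$. Also $s\lesssim\beta^2\ll\xi^2\theta^2+s$. It follows that $d\ll\xi^2\theta$, $\beta\ll\xi\theta$ and $\theta\gg\sqrt\xi$. By (4.4), $R^*-r_j\lesssim\xi$, so $r_j\gtrsim\theta$. Finally, $r_jv_j\lesssim s$ gives $v_j\lesssim d\lesssim\xi^2v_h$. ∎

Step 3 identifies the difference between two tiers and three. With $W=2$, the seller can be indifferent between keeping a light product in the second tier and moving it up to make room for a low-profit product. With more tiers, keeping the contrast small would require at least two such merges, and the freed tiers cannot pay for both.

## 5 Learning product valuations from sales

### 5.1 What one offering reveals

Call $w$ *comparable* if $1/162\le w_i/v_i\le162$ for all $i$. Define
$$D_S(w,w')=\max_{i\in S}\sqrt{w_i'}\,\bigl|\log(\pi_i^w(S)/\pi_i^{w'}(S))\bigr|.$$

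**Lemma 5.1.** Let $w$ be comparable and let $h$ be a heaviest product of $S$. Put
$$u_i=v_i/w_i-1,\qquad c=u_hq_h,\qquad\|u\|_S=\max_{i\in S}\sqrt{v_i}\,|u_iq_i-c|.$$
Then
$$1+c\asymp1,\qquad\|u\|_S\asymp D_S(w,v),\qquad|(1+c)R^w(S)-R(S)|\lesssim\|u\|_S.$$

*Proof.* The number $1+c$ lies between $1$ and $v_h/w_h$, which proves the first claim.

For any real $b$, let $y_i=(1+b)p_i^w-p_i$, and let $Y_k$ be the sum of the $y_i$ over the first $k$ tiers. Identity (3.1), applied to $w$ and to $v$, gives
$$y_i/w_i+Y_k=b-u_iq_i\qquad(i\in S_k).\tag{5.1}$$

First take $b=c$. Multiplying by $w_i$ and summing over $S_k$ gives
$$\Bigl(1+\sum_{S_k}w_i\Bigr)Y_k=Y_{k-1}+\sum_{S_k}w_i(c-u_iq_i).$$
Hence $|Y_k|\lesssim\sqrt{v_h}\|u\|_S$ and $|y_i|\lesssim\sqrt{v_i}\|u\|_S$. This proves the claim on profits. It also shows that $(1+c)p_i^w/p_i$ and $(1+c)P^w/P$ both have logarithm $O(\|u\|_S/\sqrt{v_i})$. So $D_S(w,v)\lesssim\|u\|_S$.

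For the converse, take $1+b=P/P^w$. Then $|y_i|=P|\pi_i^w-\pi_i|\lesssim\sqrt{v_i}\,D_S(w,v)$. By (5.1), $|u_iq_i-b|\lesssim D_S(w,v)/\sqrt{v_i}$. Apply this to $i$ and to $h$. ∎

Thus one offering determines the weights on its support up to the single parameter $c$, which rescales its profit.

### 5.2 Learning algorithm

Given an integer $N$, put $L=3\log(2KT)$ and $\eta=\sqrt{L/N}$. A *block* $(S,M)$ shows $S$ until $M$ sales occur and records their empirical mix $\hat\pi$. The confidence set $\mathcal V$ consists of the valuation vectors $w$ that satisfy
$$\Bigl|\sqrt{\hat\pi_i}-\sqrt{\pi_i^w(S)}\Bigr|\le\sqrt{L/M}\qquad(i\in S)$$
for every completed block. An offering is *plausible* if it equals $S^w$ for some $w\in\mathcal V$. Its *width* is $\sup_{w,w'\in\mathcal V}D_S(w,w')$.

**Algorithm 1.** Restart from Stage 1 after every launch. To *stop* means to show all retained products in the first tier until the next launch. Stop if $\mathcal V$ becomes empty.

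1. **Screen.** Run a block of $N$ sales with all products in the first tier, and call its mix $\hat\sigma$. Retain only the products with $\hat\sigma_i\ge4\eta^2$. Stop if fewer than two remain. From now on, offerings and optima refer to the retained products.
2. **Calibrate.** Label the best and second-best sellers $1$ and $2$. Run blocks of $\lceil N/\hat\sigma_2\rceil$ sales on $(\{1,2\},\emptyset)$ and on $(\{2\},\{1\})$. Stop if $w_1>2w_1'$ for some $w,w'\in\mathcal V$. Otherwise fix $\hat v\in\mathcal V$. To run $S$ *at level $n$* will mean to run a block of $\lceil n\sum_{i\in S}\hat v_i\rceil$ sales.
3. **Probe** (only if $W\ge3$). Run every nonempty offering $S$ at level $N/(\Delta^{\hat v}(S)+\eta)$.
4. **Eliminate.** For $n=1,2,4,\dots$, repeat the following $B=\lceil5KL\rceil$ times: run a plausible offering of largest width at level $n$.

We make no claim of computational efficiency. The offline problem is already NP-hard.

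## 6 Regret analysis

Let $\omega=4/7$ if $W=2$, and $\omega=7/13$ if $W\ge3$. We first bound the gap of a plausible offering.

**Lemma 6.1.** Let $w$ be comparable, with $\|w-v\|_\infty\lesssim\eta\le1$. Suppose that $D_S(w,v)\le\delta$ for $S\in\{S^v,S^w\}$. Then
$$\Delta(S^w)\lesssim\delta/\sqrt{v_{\min}}+\eta^2.\tag{6.1}$$
If $W\ge3$, suppose also that
$$D_S(w,v)\lesssim\eta\sqrt{\Delta(S)+\eta}\quad\text{for every nonempty }S.\tag{6.2}$$
Then, for every $W\ge2$,
$$\Delta(S^w)\lesssim\delta^{2-2\omega}+\eta^{(2-2\omega)/\omega}.\tag{6.3}$$

*Proof.* Write $\Delta=\Delta(S^w)$. We may assume $\Delta>0$ and $\delta\le1$. Lemma 4.1(c) gives $\Delta\lesssim\eta$.

Name the two offerings $S$ and $S'$ so that $U\subseteq U'$, and let $c$ and $c'$ be their parameters in Lemma 5.1. Then
$$R(S)-R(S')=(1+c')\bigl(R^w(S)-R^w(S')\bigr)+(c-c')R^w(S)+O(\delta).$$
The two profit differences have opposite signs, so $\Delta\lesssim\delta+|c-c'|R(S)$.

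For $i\in U$, Lemma 5.1 gives $c=c'e^{z_i}+O(\delta/\sqrt{v_i})$. Taking $i=h$ proves the first inequality below, and subtracting the relations for $i$ and $h$ proves the second. The third follows from the definition of $c'$.
$$\Delta\lesssim\delta+|c'|s,\qquad|c'|\chi\lesssim\delta,\qquad|c'|V(U')\lesssim\eta.\tag{6.4}$$

By Proposition 4.2, for $\sqrt\Delta\le\tau\le1$,
$$\Delta\lesssim\delta/\sqrt{\max\{\tau,v_{\min}\}}+\eta\tau.$$
The choice $\tau=\sqrt\Delta$ proves (6.1). The choice $\tau=\Delta^{1/3}$ gives $\Delta\lesssim\delta^{6/7}+\eta^{3/2}$, which is (6.3) for $W=2$.

For $W\ge3$, apply Proposition 4.3 with $\xi=\Delta^{1/6}$. In its first alternative, (6.4) gives $\Delta\lesssim\delta/\sqrt\xi+\eta\xi^{5/2}$. Hence $\Delta\lesssim\delta^{12/13}+\eta^{12/7}$.

In the second alternative, form two offerings by adding $j$ to $S$, once in the tier of $h$ and once in the first tier. By Lemma 4.1(a), both have gap $O(\eta+\xi^3)$. By (6.2), the corresponding seminorms of $u$ are $O(\delta_1)$, where $\delta_1=\eta\sqrt{\eta+\xi^3}$.

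The ratio $q_j/q_h$ equals $1$ in the first offering and $1+\kappa$ in the second, where $v_h\le\kappa\lesssim1$. So both $|u_j-u_h|$ and $|(1+\kappa)u_j-u_h|$ are $O(\delta_1/\sqrt{v_j})$. It follows that $v_h|u_h|\lesssim\delta_1/\sqrt{v_j}$.

Since $|c'|\lesssim|u_h|+\delta/\sqrt{v_h}$ and $s\lesssim v_hv_j$, (6.4) yields
$$\Delta\lesssim\delta+\delta_1\sqrt{v_j}\lesssim\delta+\eta^{3/2}\xi+\eta\xi^{5/2}.$$
Thus $\Delta\lesssim\delta+\eta^{9/5}+\eta^{12/7}$, which implies (6.3). ∎

**Theorem 6.2 (Performance bound for Algorithm 1).** Let $W\ge2$, $T\ge2$ and $N=\lceil T^\omega\rceil$. For all profits, valuations, launch times and traffic,
$$\mathrm{Reg}(T)\le C_{K,W}\,T^\omega\log T.$$
For $W=2$ the constant is polynomial in $K$. With $N=\lceil\sqrt T\rceil$ and Stage 3 omitted, the regret is $O(\sqrt{T/v_{\min}}\log T)$.

*Proof.* There are at most $K$ restarts, so consider a fixed catalog. The policy is sales-driven and gaps are nonnegative. It therefore suffices to bound the total gap over its first $T$ customers. We may assume that $\eta$ is below any required constant, since otherwise the trivial bound $T$ suffices.

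The sales in a block are independent draws from $\pi(S)$. By the Chernoff bound and the inequality $\mathrm{kl}(a,b)\ge(\sqrt a-\sqrt b)^2$, the vector $v$ fails any one test with probability at most $2e^{-L}$. At most $T$ blocks begin, so failures contribute $O(1)$ to the regret. Below we count only blocks that begin while $v\in\mathcal V$. Given the past, such a block has expected regret at most $M\Delta(S)/P(S)$.

*Screening.* Let $V$ be the total weight of the catalog and $\sigma_i=v_i/V$. The first block costs at most $2N$, because $R^*\le\min\{1,V\}\le2V/(1+V)$. Discarded products have $\sigma_i\le9\eta^2$, so ignoring them costs $O(T\eta^2)$ by Lemma 4.1(c). Retained products have $\sigma_i\ge\eta^2$, and $\sigma_i^w/\sigma_i\in[1/9,9]$ for all $w\in\mathcal V$.

*Calibration.* We have $v_1\asymp V$, and every other retained weight is $O(v_2)$. By Lemma 4.1(c), every offering that contains product 1 has gap $O(v_2)$. Each of the two blocks serves $O(N/v_2)$ customers in expectation, so they cost $O(N)$.

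The values of $\pi_2/\pi_1$ in these blocks are $v_2/v_1$ and $(1+v_1)v_2/v_1$. The tests determine both up to a factor $1+O(\eta)$. Hence $|w_1-v_1|\lesssim\eta$ on $\mathcal V$. Since $w_i=w_1\sigma_i^w/\sigma_1^w$, we get $\|w-v\|_\infty\lesssim\eta$.

If the algorithm stops here, then $V\lesssim\eta$ and the remaining gap is at most $V^2\lesssim\eta^2$. Otherwise every $w\in\mathcal V$ is comparable on the retained products.

*Blocks at level $n$.* We have $P(S)\asymp\sum_S\hat v_i\gtrsim\eta^2V$ and $\Delta(S)\le V$. A block at level $n$ therefore costs
$$O(n\Delta(S)+\eta^{-2}).\tag{6.5}$$
Also $M\pi_i\gtrsim nv_i$. So after the block, $D_S(w,v)\lesssim\sqrt{L/n}$ for all $w\in\mathcal V$. Since $\Delta^{\hat v}(S)=\Delta(S)+O(\eta)$, Stage 3 costs $O(N)$ and establishes (6.2).

*Elimination.* We claim that after the phase at level $n\le T$, every plausible offering has width $O(\sqrt{L/n})$.

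By Lemma 5.1, there is $\delta\asymp\sqrt{L/n}$, with $\delta\ge n^{-1/2}$, such that running $S$ enforces $\|u\|_S\le\delta$ on $\mathcal V$. This seminorm is the largest absolute value of finitely many linear forms in $u$. They depend only on $S$ and $v$, and have Euclidean norm at most 2.

Keep a list of forms bounded by $\delta$ on $\mathcal V$, starting with the coordinate forms $\min\{\delta,1\}u_i/162$. Suppose that, when a block begins, one of its forms exceeds $2K\delta$ in absolute value somewhere on $\mathcal V$. Expand that form in a basis from the list whose determinant is largest in absolute value. Some coefficient exceeds 2 in absolute value. Adding the form to the list after the block therefore doubles the largest determinant.

Determinants never exceed $2^K$, so this happens at most $K\log_2(324\sqrt n)<B$ times. Hence some block of the phase begins with width $O(\delta)$. The largest plausible width never increases, which proves the claim.

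Lemma 6.1 now bounds every gap after that phase by
$$O\bigl((L/n)^{1-\omega}+(L/N)^{(1-\omega)/\omega}\bigr).$$
Sum (6.5) over the $O(L^2)$ blocks with $n\le T/B$, and apply the last of these gap bounds to all later customers. The total regret is at most a constant times
$$NL+T(L/N)^{(1-\omega)/\omega}+T^\omega(BL)^{1-\omega}\lesssim T^\omega\log T.$$
For $W=2$, neither Stage 3 nor Proposition 4.3 is used, and all other constants are polynomial in $K$.

Using (6.1) in place of (6.3) gives $O(NL+TL/N+\sqrt{TBL/v_{\min}})$, which proves the last assertion. ∎

## 7 Lower bounds

We now show that the exponents cannot be improved. Each construction uses two valuation vectors $v^+$ and $v^-$ with the same profits. Write $\mathrm{KL}(S)$ for the divergence $\mathrm{KL}(\pi^+(S)\,\|\,\pi^-(S))$, taken to be zero for the empty offering. If $\pi_i^-\propto\pi_i^+e^{\ell_i}$ with $|\ell_i|\le1$, then
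$$\mathrm{KL}(S)=\log\sum_i\pi_i^+e^{\ell_i}-\sum_i\pi_i^+\ell_i\le\sum_i\pi_i^+\ell_i^2.\tag{7.1}$$

**Lemma 7.1.** Suppose that $v_i^+\asymp v_i^-$ for all $i$, and that every offering satisfies
$$\Delta^+(S)+\Delta^-(S)\ge g,\qquad\mathrm{KL}(S)\le\frac1{8T}+b\,\Delta^+(S).$$
Then every policy has regret $\gtrsim\min\{Tg,1/b\}$ under one of the two vectors, for suitable traffic.

*Proof.* Under $v^\pm$, let $\lambda_t=\min\{P^+(S^t),P^-(S^t)\}/P^\pm(S^t)$, with $\lambda_t=1$ for the empty offering. Then $\lambda_t\gtrsim1$, and a sale has the same probability in both instances. By the chain rule, the divergence between the two observed histories is at most $1/8+bE^+\sum_t\Delta^+(S^t)$.

If the second term exceeds $1/8$, we are done. Otherwise, Pinsker's inequality bounds the total variation distance by $1/2$. Then $E^+\Delta^+(S^t)+E^-\Delta^-(S^t)\ge g/2$ for every $t$. ∎

For a sales-driven policy, additional customers can only increase the regret. The conclusion then also holds with $\lambda_t\equiv1$.

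**Theorem 7.2.** Let $K\ge W+1$ and let $T$ be sufficiently large. The worst-case regret of every policy is at least a positive constant times
$$T\quad(W=1),\qquad T^{4/7}\quad(W=2),\qquad T^{7/13}\quad(W\ge3).$$
This holds even if all products are launched at the start.

*Proof.* **One tier.** In Example 1, $\mathrm{KL}(S)=0$ for every $S$, and we may take $g=1/100$.

**Two tiers.** Let $\mu=T^{-1/7}$, $\zeta=c\mu^2$ and $x=1/4\pm\zeta$, where $c>0$ is a small constant. Define $y$ by $y/(1+y)=8x/5$, and put
$$f(x)=\frac{x}{1+x}\Bigl(1-\frac{3\mu x}{4(1+\mu x)}\Bigr),\qquad v^\pm=(x,\ \mu x,\ y),\qquad r=\Bigl(1,\ \tfrac34,\ \tfrac58\mu f(\tfrac14)\Bigr).$$
For $S^+=(\{1\},\{2\})$ and $S^-=(\{1,2\},\{3\})$, direct calculation gives
$$R(S^+)-R(S^-)=\frac{\mu x}{1+x+\mu x}\bigl(f(x)-f(\tfrac14)\bigr).$$
This has order $\mu\zeta$ and opposite signs in the two instances.

An offering that omits product 1, or shows product 3 no later than product 1, has gap $\gtrsim1$ and divergence $O(\zeta^2)$. Every other offering earns $\frac{x}{1+x}(1+\mu\phi+o(\mu))$, with $\phi$ as follows.

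| Offering | $\phi$ |
|---|---|
| $S^+$ or $S^-$ | $3/4$ |
| $(\{2\},\{1\})$ | $11/16$ |
| $(\{1\},\{2,3\})$ | $13/20$ |
| $\{1,2\}$ alone, in either tier | $11/20$ |
| $(\{1\},\{3\})$ | $1/5$ |
| $\{1\}$ alone, in either tier | $0$ |

The offerings below the first row have gap $\gtrsim\mu$. For them, apply (7.1) with $\ell_i$ equal to the change in $\log(\pi_i/\pi_1)$ between the instances. Product 2 has share $O(\mu)$ and $\ell_2=O(\zeta)$. The definition of $y$ gives $\ell_3=O(\mu\zeta)$. So their divergence is $O(\mu\zeta^2)$.

Under $S^-$ the mix is proportional to $(1,\mu,8/5)$ in both instances. Under $S^+$ we have $\pi_2/\pi_1=\mu/(1+\mu x)$, so the divergence is $O(\mu^3\zeta^2)$. In all cases,
$$\mathrm{KL}(S)\lesssim\zeta^2\bigl(\mu^3+\Delta^+(S)\bigr).$$
For small $c$, Lemma 7.1 applies with $g\asymp\mu\zeta$ and $b\asymp\zeta^2$. Both $Tg$ and $1/b$ have order $T^{4/7}$.

**Three or more tiers.** Let $\xi=T^{-1/13}$, $\zeta=c\xi^4$ and $x=1/2\pm\zeta$. Fix profits $1\ge r_1>\dots>r_W>0$ and $r_{W+1}=r_W/3$. For a small constant $c_0>0$, put
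$$v_k=\frac{\xi x}{1+x+(W-1-k)\xi x}\quad(k<W),\qquad v_W=x,\qquad v_{W+1}=c_0\xi^2x.$$
Let $S^+=(\{1\},\dots,\{W\})$. Its mix is proportional to $(\xi,\dots,\xi,1)$ in both instances. Let $S^-$ be $S^+$ with product $W+1$ added to the last tier. Write $\bar\theta=r_Wx/(1+x)$. By Lemma 4.1(a), $R(S^+)-R(S^-)$ has the sign of $\bar\theta-r_W/3$ and has order $\xi^2\zeta$.

The remaining offerings fall into three classes. In (7.1) we use ratios to $\pi_W$ whenever product $W$ is shown.

*(i) Product $W$ is absent, or some product $k<W$ is not shown strictly before it.* If $W$ is absent, the gap is $\gtrsim1$. Otherwise, up to $O(\xi^2)$, product $k$ adds
$$v_k(r_k-\bar\theta),\qquad\frac{v_k(r_k-\bar\theta)}{1+x},\qquad\frac{v_kr_k}{1+x},\qquad0$$
to the profit when it is before $W$, with $W$, after $W$, or absent. The first value exceeds the others by order $\xi$. So the gap is $\gtrsim\xi$, while the divergence is $O(\zeta^2)$.

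*(ii) Products $1,\dots,W-1$ precede $W$, but not in distinct tiers in their natural order.* Put $m_k=r_k-\bar\theta>0$. The terms of order $\xi^2$ that depend on their arrangement come from pairs $k<l$. Such a pair loses $v_kv_lm_l$ if $k$ is earlier, $v_kv_lm_k$ if $l$ is earlier, and $v_kv_l(m_k+m_l)$ if they share a tier. Product $W+1$ changes the profit by at most $c_0\xi^2$. For small $c_0$ the gap is therefore $\gtrsim\xi^2$. The divergence is $O(\xi\zeta^2)$, since all shares except $\pi_W$ are $O(\xi)$.

*(iii) The offering is $S^+$ with product $W+1$ added to a tier $k<W$.* Here $\theta_k(S^+)-r_{W+1}\gtrsim\xi$, so the gap is $\gtrsim\xi^3$. We have $\ell_i=O(\xi^2\zeta)$ for $i<W$, and $\ell_{W+1}=O(\zeta)$ with share $O(\xi^2)$. The divergence is $O(\xi^2\zeta^2)$.

Finally, under $S^-$ we have $\ell_{W+1}=0$ and $\ell_i=O(\xi^2\zeta)$ for $i<W$, so the divergence is $O(\xi^5\zeta^2)$. In all cases,
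$$\mathrm{KL}(S)\lesssim\zeta^2\bigl(\xi^5+\Delta^+(S)/\xi\bigr).$$
For small $c$, Lemma 7.1 applies with $g\asymp\xi^2\zeta$ and $b\asymp\zeta^2/\xi$. Both $Tg$ and $1/b$ have order $T^{7/13}$. ∎

In the last two constructions $\lambda_t=1-O(\zeta)$. A vanishing response of traffic to the display is thus enough to rule out regret of order $\sqrt T$.

## 8 Conclusion

We studied the SMNL bandit for a seller who observes her sales but cannot count her customers. Tiers let her recover the scale of the valuations from the sales mix alone. For fixed $W$ and $K\ge W+1$, the minimax regret has exponent $1$ with one tier, $4/7$ with two, and $7/13$ with three or more.

Several questions remain. A factor $\log T$ separates our bounds. We have not optimized the dependence on $K$, and for $W\ge3$ our proof gives no explicit constant. It would also be useful to know which tier-specific candidate sets preserve learnability. Some condition is needed, since a single usable tier already forces linear regret.
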